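# Shorter steps make Newton's method faster: optimal stepsizes for self-concordant functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the choice of stepsizes can speed up Newton's method on self-concordant functions. Let $\Delta=f(x^0)-f^*$, and let $\Psi$ be the Bregman divergence $D_f(x^*,x^0)$. The classical damped Newton method needs $O(\Delta)$ iterations to reach its region of quadratic convergence. We show that a shorter, explicit stepsize has the global linear rate $\Delta\exp(-N/(88(1+\Psi)))$, which gives the iteration complexity
$$O\Big((1+\Psi)\ln\Big(1+\frac{\Delta}{1+\Psi}\Big)\Big).$$
This can be exponentially smaller than the actual iteration counts of both the classical stepsize and exact line search. For $\Delta\le\Psi e^{\sqrt\Psi/10}$, we prove a matching lower bound for all nonnegative stepsizes, even if they are chosen with full knowledge of $f$.

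For a barrier with parameter $\nu$, our stepsize reduces the cost of multiplying the penalty parameter by $R$ from $O(\nu(R-1-\ln R))$ to $O(\nu\ln^2R)$. The linear dependence on $\nu$ is nearly optimal, already for linear programming. On a program with two variables and $n$ constraints, every bounded stepsize sequence needs $\Omega(n/\ln^2n)$ steps to double the penalty parameter.

## 1 Introduction

The simplest way to globalize Newton's method is to scale its step:
$$x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k).\tag{1}$$
This update is explicit and affine-invariant, and it involves no subproblem or auxiliary sequence.

### 1.1 Stepsized Newton method: benefits and limitations

For self-concordant functions, Nesterov and Nemirovski (1994) proposed $\alpha_k=1/(1+\lambda_k)$, where $\lambda_k$ is the Newton decrement. Each such step decreases $f$ by a constant until quadratic convergence begins. The resulting bound is $O(\Delta)$, and the same argument applies to line searches.

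Hanzely et al. (2022) and Hanzely (2023, Chapter 5) showed that a longer stepsize, AICN, has a global $O(k^{-2})$ rate. Hanzely, Abdukhakimov and Takáč (2024) obtained rates up to $O(k^{-3})$. These results need semi-strong self-concordance or similar global smoothness in local norms. Such assumptions exclude $-\ln x$, and with it the barriers for which self-concordance was introduced. We therefore ask:

> *Under self-concordance alone, what is the best global rate that any stepsize schedule can give?*

### 1.2 Related work

**Upper bounds.** Karimireddy, Stich and Jaggi (2018) proved a global linear rate for (1) when the Hessians on a level set are within a bounded factor of each other. Dvurechensky and Nesterov (2024) minimize self-concordant functions in $\tilde O(\sqrt\Delta)$ steps by path-following, which changes the direction in (1).

For barriers, a penalty update by a factor $R$ costs $O(\sqrt\nu\ln R)$ steps with path-following. With (1), the known bound is $O(\nu(R-1-\ln R))$ (Nesterov and Nemirovski, 1994; Boyd and Vandenberghe, 2004, Section 11.5). For linear programs, see also Gonzaga (1991) and den Hertog, Roos and Vial (1992).

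Our upper bound uses the three-point argument of Bregman methods (Chen and Teboulle, 1993). Like Dvurechensky and Nesterov (2024, Theorem 5), we then play the sum of the stepsizes against the decrease of $f$. Very short steps that depend on the horizon appear in the primal-dual affine scaling method of Monteiro, Adler and Resende (1990), whose bound also contains a squared logarithm.

**Lower bounds.** Powell (1993) showed that Karmarkar's original algorithm can need $\Omega(n)$ iterations on a polygon approximating a disk. We borrow his idea that a curved boundary traps long steps.

Todd and Ye (1996) proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Deza, Nematollahi and Terlaky (2008) steer the central path with repeated constraints, as we do. Their bound and that of Allamigeon et al. (2018) come from the shape of the central path, so they apply to path-following too. In contrast, our linear program is easy for path-following and hard for all bounded stepsize sequences in (1).

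## 2 Contributions

- **Global linear rate.** The stepsize $1/(1+2\sqrt N\lambda_k)$ converges linearly on every self-concordant function that has a minimizer (Theorem 1).
- **Exponential speedup.** On a function of two variables, our schedule needs $O(\ln^2\Delta)$ steps. The classical stepsize and exact line search need $\Omega(\Delta)$ (Proposition 1).
- **Optimality.** No nonnegative stepsizes improve our complexity by more than a constant factor in the range of Theorem 2.
- **Barriers without path-following.** One run of (1) with a fixed penalty parameter solves a convex program in $O(\nu\ln^2(1/\varepsilon))$ steps (Corollary 2).
- **Linear programming.** No bounded stepsizes reach the $\sqrt n$ rate of path-following. They need its square, up to logarithms (Theorem 3).

**Table 1.** Iterations of (1) needed to reach quadratic convergence, without additive constants. The quantity $\mathcal C$ is defined in (2).

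| Stepsize | Self-concordant functions | Penalty update by a factor $R$ |
|---|---|---|
| $1/(1+\lambda_k)$ or exact line search | $\Theta(\Delta)$, even if $\Psi=O(\ln\Delta)$ | $O(\nu(R-1-\ln R))$ |
| **Algorithm 1 (this work)** | $O(\mathcal C)$ | $O(\nu\ln^2R)$ |
| **Any stepsizes (this work)** | $\Omega(\mathcal C)$ ⁽¹⁾ | $\Omega(n\ln^2R/\ln^2n)$ ⁽²⁾ |

⁽¹⁾ For $\alpha_k\ge0$ and $\Delta\le\Psi e^{\sqrt\Psi/10}$. ⁽²⁾ For linear programs with $\nu\le n$, bounded $\alpha_k\ge0$ and $R\le2$.

### 2.1 Minimization problem and notation

Let $f$ be a closed convex $C^3$ function with an open domain, positive definite Hessians and a minimizer $x^*$. Write $\|v\|_x=\langle\nabla^2f(x)v,v\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We assume that $f$ is *self-concordant*:
$$|D^3f(x)[v]^3|\le2\|v\|_x^3.$$
Other constants reduce to this one by rescaling $f$. Define
$$\lambda(x)=\|\nabla f(x)\|_x^*,\qquad D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
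$$\Delta(x)=D_f(x,x^*)=f(x)-f^*,\qquad\Psi(x)=D_f(x^*,x).$$
A subscript $k$ denotes evaluation at $x^k$, and $\Delta=\Delta_0$, $\Psi=\Psi_0$. Our complexity measure is
$$\mathcal C(\Delta,\Psi)=(1+\Psi)\ln\Big(1+\frac\Delta{1+\Psi}\Big).\tag{2}$$
It is nondecreasing in both arguments and never exceeds $\Delta$.

We use the following standard facts (Nesterov, 2018, Sections 5.1–5.2). If $\rho=\|v\|_x<1$, then $x+v\in\operatorname{dom}f$ and
$$D_f(x+v,x)\le\frac{\rho^2}{2(1-\rho)},\qquad\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|_x^*\le\frac{\rho^2}{1-\rho}.\tag{3}$$
For all $x,y\in\operatorname{dom}f$,
$$D_f(y,x)\ge\|y-x\|_x-\ln(1+\|y-x\|_x)\ge\tfrac12(\|y-x\|_x-1),\tag{4}$$
$$\lambda(x)\le\tfrac12\ \Longrightarrow\ \Delta(x)\le\lambda(x)^2.\tag{5}$$
The classical stepsize gives $\lambda_{k+1}\le2\lambda_k^2$, so it converges quadratically once $\lambda_k\le1/4$.

## 3 Algorithm

We keep the classical formula but deliberately overestimate the self-concordance constant.

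> **Algorithm 1: Strongly damped Newton**
>
> **Requires:** $x^0\in\operatorname{dom}f$ and damping constants $L_k\ge1$.
>
> **For** $k=0,1,2,\dots$
> 1. Set $\lambda_k=\|\nabla f(x^k)\|_{x^k}^*$ and $\alpha_k=1/(1+L_k\lambda_k)$.
> 2. Set $x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k)$.

### 3.1 Insights into theory

A step of local length $\rho$ decreases $f$ by about $\rho\lambda$. It can also increase $1+\Psi(x)$ by a factor $1+O(\rho^2)$. The classical analysis tracks only the first effect. The next lemma tracks both.

**Lemma 1 (One step).** *Let $x^+$ be the result of (1) at $x$ with $\alpha=1/(1+L\lambda(x))$ and $L\ge1$. Then $x^+\in\operatorname{dom}f$ and*
$$\Delta(x^+)\le\Delta(x)-\tfrac12\alpha\lambda(x)^2.\tag{6}$$
*If $L\ge2$, then also*
$$1+\Psi(x^+)+\alpha\Delta(x)\le\Big(1+\frac4{L^2}\Big)\big(1+\Psi(x)\big).\tag{7}$$

Steps of length about $N^{-1/2}$ therefore keep the accumulated error bounded for $N$ iterations, while covering a local distance of about $\sqrt N$. All proofs are in the appendix.

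## 4 Convergence results

### 4.1 Global linear convergence

**Theorem 1.** *Suppose that $\sum_{k<N}L_k^{-2}\le1/4$, and let $L=\max_{k<N}L_k$. Then Algorithm 1 satisfies*
$$f(x^N)-f^*\le\Delta\exp\Big(-\frac{N^2}{22L^2(1+\Psi)}\Big).$$
*In particular, $L_k=2\sqrt N$ gives*
$$f(x^N)-f^*\le\Delta\exp\Big(-\frac N{88(1+\Psi)}\Big).$$

The schedule does not use $\Delta$ or $\Psi$. It need not use $N$ either. The choice $L_k=3\sqrt{k+3}\,\ln(k+3)$ satisfies the hypothesis for every $N$, and it loses a factor $O(\ln^2(N+2))$ in the exponent.

**Corollary 1.** *Let $N\ge88\,\mathcal C(\Delta,\Psi)$ be a positive integer. Run Algorithm 1 with $L_k=2\sqrt N$ for $k<N$ and $L_k=1$ afterwards. Then $\lambda_k\le1/4$ for some $k\le2N$.*

### 4.2 Barrier problems

Let $\phi$ be a self-concordant barrier with parameter $\nu\ge1$, so that $\|\nabla\phi(x)\|_x^{*2}\le\nu$. Put $f_t(x)=t\langle c,x\rangle+\phi(x)$, and assume that $f_t$ has a minimizer $x(t)$ for every $t>0$.

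**Corollary 2.** *Let $T>0$ and $R>1$. Apply the schedule of Corollary 1 to $f_{RT}$, with $x^0=x(T)$ and $N=\lceil176\,\nu\ln^2R\rceil$. Then $\lambda_k\le1/4$ for some $k\le2N$.*

A point with decrement at most $1/4$ for $f_t$ is $O(\nu/t)$-optimal for the linear objective (Nesterov, 2018, Section 5.3). Taking $R=1/\varepsilon$ reduces this bound by a factor $\varepsilon$ in $O(\nu\ln^2(1/\varepsilon))$ steps, with no intermediate penalty parameters. The classical bound for the same task is $O(\nu/\varepsilon)$.

## 5 Lower complexity bounds

In this section the stepsizes may depend on the whole function. We only require that the iterates stay in its domain.

### 5.1 Classical stepsizes can be exponentially slower

**Proposition 1.** *For every $t\ge2500$ there are a self-concordant function of two variables and a starting point with $4t\le\Delta\le5t$ and $\Psi\le10^4+\ln t$ for which the following holds. If (1) uses $\alpha_k\ge1/(1+\lambda_k)$ for all $k$, then $f(x^k)-f^*\ge\Delta/5$ for all $k<\Delta/40$.*

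This covers exact line search. Indeed, by (3) the derivative of $f$ along the Newton direction is at most $-\lambda^2+\alpha\lambda^2/(1-\alpha\lambda)$, which is negative for $\alpha<1/(1+\lambda)$. On the same function, Corollary 1 gives $O(\ln^2\Delta)$ iterations.

### 5.2 Optimality among all stepsizes

**Theorem 2.** *Let $\Delta,\Psi\ge200$ and $\Delta\le\Psi e^{\sqrt\Psi/10}$. There are a self-concordant $f$ and a point $x^0$ with $\Delta(x^0)\le\Delta$ and $\Psi(x^0)\le\Psi$ such that every run of (1) with $\alpha_k\ge0$ satisfies*
$$f(x^k)-f^*\ge1\qquad\text{for all }k<\mathcal C(\Delta,\Psi)/2304.$$

By (5), these iterates have $\lambda_k>1/2$. In this range, the optimal worst-case complexity of the stepsized Newton method is therefore $\Theta(\mathcal C(\Delta,\Psi))$.

### 5.3 Linear programming

The preceding examples have curved boundaries, so one might hope for better stepsizes on polyhedra. We now take $\phi=-\sum_i\ln s_i(x)$, where the $s_i$ are the slacks of a linear program.

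**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in(0,1]$, and let $A,n$ be positive integers with $c_0\theta^2n\ge A^8$. Then there are $T>0$ and a linear program with two variables, at most $n$ constraints and rational coefficients of $O(\log n)$ bits for which the following holds.*

*Let $x^0$ have decrement at most $1/2$ for $f_T$. At iteration $k$, apply (1) to $f_{t_k}$, with any $t_k\ge(1+\theta)T$ and any $\alpha_k\in[0,A]$. Then, for every $t\ge(1+\theta)T$,*
$$f_t(x^k)-\min f_t\ge c_0\theta^2n\qquad\text{for all }k\le\frac{c_0\theta^2n}{A^8\ln^2n}.$$

Together with Corollary 2, this settles the complexity of bounded stepsizes on linear programs up to logarithms. It is $\tilde\Theta(1+\theta^2n)$ for $R=1+\theta\le2$, and $\tilde\Theta(n)$ for $2\le R\le n^{O(1)}$. Path-following needs only $O(1+\sqrt n\ln R)$ steps.

**Idea of the construction.** A polygon with few sides can be crossed edge by edge. A polygon with many sides has a strong barrier, which keeps short steps away from the boundary. We defeat both strategies by spacing the sides like a Cantor set. A stretch with widely spaced sides either consumes many iterations or pushes the iterate closer to the boundary. In the second case, the iterate is close enough to be caught by four smaller copies of the construction.

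## 6 Conclusion

Stepsizes alone can make Newton's method exponentially faster on self-concordant functions, and the improvement comes from shorter steps. They cannot recover the square root of path-following, even on linear programs.

Several gaps remain. Theorem 2 does not cover $\Delta>\Psi e^{\sqrt\Psi/10}$, and we do not show that the factor $\ln^2R$ is necessary for barriers when $R$ is large. Theorem 3 loses a factor $\ln^2n$ and needs a bound on the stepsizes. Its constant is extremely small, so it is an asymptotic statement.

# Appendices

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Write $g=\nabla f(x)$, $\lambda=\lambda(x)$ and $v=x^+-x$. Then $\rho=\|v\|_x=\alpha\lambda<1/L$, so $x^+\in\operatorname{dom}f$. Moreover, $1-\rho\ge1-L\rho=\alpha$. By (3),
$$f(x^+)-f(x)\le-\alpha\lambda^2+\frac{\rho^2}{2\alpha}=-\frac{\alpha\lambda^2}2,$$
which is (6).

Next, write $\nabla f(x^+)=g^+=g-\alpha g+\xi$. By (3), $\|\xi\|_x^*\le\rho^2/(1-\rho)$. Expanding the definitions gives
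$$\Psi(x^+)-\Psi(x)=D_f(x,x^+)+\langle g^+-g,x-x^*\rangle.$$
The first term satisfies
$$D_f(x,x^+)\le\langle g^+-g,v\rangle=\rho^2+\langle\xi,v\rangle\le\frac{\rho^2}{1-\rho}.$$
Convexity gives $\langle g,x-x^*\rangle\ge\Delta(x)$. Hence
$$\Psi(x^+)-\Psi(x)\le-\alpha\Delta(x)+\frac{\rho^2}{1-\rho}\big(1+\|x^*-x\|_x\big).$$
By (4), $1+\|x^*-x\|_x\le2(1+\Psi(x))$. For $L\ge2$ we have $\rho^2/(1-\rho)\le2/L^2$, and (7) follows. ∎

### A.2 Proof of Theorem 1

The hypothesis implies $L_k\ge2$ and $N/L^2\le1/4$. We may assume $\Delta_N>0$. Put
$$u_k=\alpha_k\Delta_k,\qquad v_k=\frac{\alpha_k\lambda_k^2}{\Delta_k},\qquad B=e(1+\Psi),\qquad\kappa=\frac N{4L^2B}\le\frac1{16}.$$
By (7), the quantity $1+\Psi_k+\sum_{i<k}u_i$ grows by a factor of at most $1+4/L_k^2$ at step $k$. Thus $\sum_{k<N}u_k\le B$. We claim that
$$v_k\ge\kappa\Big(2-\frac{Nu_k}B\Big).\tag{8}$$

If $L_k\lambda_k\ge1$, then $u_kv_k=(\alpha_k\lambda_k)^2\ge1/(4L^2)$. So $v_k\ge\kappa B/(Nu_k)$, and (8) follows from $1/y\ge2-y$.

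Otherwise $\alpha_k>1/2$ and $\lambda_k<1/2$. Then (5) gives $v_k\ge1/2\ge2\kappa$, and (8) holds again.

Summing (8) gives $\sum_{k<N}v_k\ge\kappa N$. By (6), $\Delta_{k+1}\le\Delta_ke^{-v_k/2}$. Hence $\Delta_N\le\Delta e^{-\kappa N/2}$, and it remains to note that $8e<22$. ∎

### A.3 Proof of Corollary 1

Theorem 1 and the inequality $y/(1+y)\le\ln(1+y)$ give
$$\Delta_N\le\frac\Delta{1+\Delta/(1+\Psi)}\le\mathcal C(\Delta,\Psi)\le\frac N{88}.$$
By (6) with $L=1$, each later step with $\lambda_k>1/4$ decreases $f$ by at least $1/40$. There are fewer than $N$ such steps. ∎

### A.4 Proof of Corollary 2

Differentiating $\tau c+\nabla\phi(x(\tau))=0$ gives $x'(\tau)=-[\nabla^2\phi(x(\tau))]^{-1}c$. Consequently, for any $s$,
$$\frac d{d\tau}f_s(x(\tau))=(\tau-s)\|c\|_{x(\tau)}^{*2},\qquad\|c\|_{x(\tau)}^{*2}\le\frac\nu{\tau^2}.$$
All the functions $f_s$ have the same Bregman divergence. Integrating over $[T,RT]$ with $s=T$ and with $s=RT$ yields
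$$\Psi=f_T(x(RT))-f_T(x(T))\le\nu\ln R,\qquad\Delta\le\nu(R-1-\ln R).$$
If $R\le e$, then $\mathcal C\le\Delta\le\nu\ln^2R$. If $R>e$, then $1+\Psi\le2\nu\ln R$, and monotonicity gives $\mathcal C\le2\nu\ln^2R$. Now apply Corollary 1. ∎

## B Proofs of Proposition 1 and Theorem 2

Points are written $x=(z,h)$ with $h\in\mathbb R$, and $\eta=h-\|z\|^2$ is the height above the paraboloid. For a direction $d=(d_z,d_h)$, put $d_\eta=d_h-2\langle z,d_z\rangle$. A step $x^+=x+\alpha d$ satisfies
$$\eta^+=\eta+\alpha d_\eta-\|\zeta\|^2,\qquad\zeta=\alpha d_z.\tag{9}$$
The second derivative of $-\ln\eta$ along $d$ is $d_\eta^2/\eta^2+2\|d_z\|^2/\eta$.

Both functions below are sums of linear terms and logarithmic barriers of concave quadratic or affine functions. Hence they are self-concordant.

### B.1 Proof of Proposition 1

Take $z\in\mathbb R$ and
$$f(z,h)=t(h-4z)-\ln(h-z^2)=t\eta-\ln\eta+t(z-2)^2-4t,$$
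with $z^0=0$ and $\eta^0=1/2500$. The minimizer has $z=2$ and $\eta=1/t$. Direct evaluation gives
$$\Delta=4t+t\eta^0-1-\ln(t\eta^0),\qquad\Psi=\frac{4+1/t}{\eta^0}-1+\ln(t\eta^0),$$
which satisfy the stated bounds. The Newton direction and decrement are
$$d_z=t\eta(2-z),\qquad d_\eta=\eta(1-t\eta),\qquad\lambda^2=(1-t\eta)^2+2t^2\eta(2-z)^2.$$

Suppose that $z\le1/2$ and $1/t\le\eta\le\eta^0$. Then $d_\eta\le0$, $\lambda\ge1$ and $\lambda^2\le3d_z^2/\eta$. Since $\alpha\lambda\ge1/2$, we get $\zeta^2\ge\eta/12$. By (9), $\eta^+\le\frac{11}{12}\eta$ and $\zeta\le\sqrt\eta$. The total advance of $z$ in such steps is at most
$$\frac{\sqrt{\eta^0}}{1-\sqrt{11/12}}<\frac12.$$
So the method reaches a point with $\eta<1/t$ and $0\le z\le1/2$.

While $z\le1$ we have $d_\eta\le d_z/t$, so $\eta^+\le\eta+\zeta/t-\zeta^2$. Suppose that $z$ reaches $1$ after $N$ further steps, and shorten the last step so that it ends at $z=1$. Summing gives $\sum\zeta^2\le2/t$, whereas $\sum\zeta\ge1/2$. By Cauchy–Schwarz, $N\ge t/8\ge\Delta/40$. Before that, $f-f^*\ge t(z-2)^2\ge t\ge\Delta/5$. ∎

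### B.2 Proof of Theorem 2

**The function.** Set
$$p=\max\{1,\lfloor\log_4(\Delta/\Psi)\rfloor\},\qquad\gamma=\frac{\min\{\Delta,\Psi\}}{24p},\qquad a_i=4^{i+1}\gamma\quad(1\le i\le p).$$
We have $\gamma\ge8p$. For $p=1$ this follows from $\Delta,\Psi\ge200$. For $p\ge2$ it follows from $p^2\le\Psi/(10\ln4)^2\le\Psi/192$.

For $z\in\mathbb R^p$, define
$$f(z,h)=\gamma h-\ln(h-\|z\|^2)-\sum_{i=1}^p\big(a_iz_i+\ln(1-z_i)\big).$$
Equivalently, $f=\gamma\eta-\ln\eta+\sum_i\psi_i(z_i)$, where $\psi_i(s)=\gamma s^2-a_is-\ln(1-s)$. Start at $z^0=0$, $\eta^0=1/\gamma$.

The minimizer has $\eta^*=1/\gamma$ and $z_i^*\in(0,1)$, with $1/(1-z_i^*)\le a_i$. Therefore
$$\Delta(x^0)\le\sum_ia_i\le6\cdot4^p\gamma\le\Delta,$$
$$\Psi(x^0)=\sum_i\big(\gamma(z_i^*)^2-\ln(1-z_i^*)-z_i^*\big)\le p(\gamma+\ln a_p)\le5p\gamma\le\Psi.$$
Whenever $z_1\in[0,1/2]$, we have $f-f^*\ge\psi_1(1/2)-\psi_1(3/4)\ge3\gamma\ge1$. So it suffices to bound from below the first index $N$ with $z_1^N\ge1/2$. Shorten the last step so that $z_1^N=1/2$.

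**The squared steps have a small sum.** The Newton direction is
$$d_\eta=\eta(1-\gamma\eta),\qquad d_i=\frac{a_i-2\gamma z_i-(1-z_i)^{-1}}{2/\eta+(1-z_i)^{-2}}.$$
If $z_i\in[0,1/2]$ and $\eta\le2/\gamma$, the numerator lies in $[\frac78a_i,a_i]$ and the denominator lies in $[2/\eta,3/\eta]$. Thus
$$a_i\eta/4\le d_i\le a_i\eta/2.\tag{10}$$
In particular, $d_\eta\le\eta\le d_1/(4\gamma)$. Using (9), induction on $k\le N$ gives $z_1^k\in[0,1/2]$ and
$$\eta^k+\sum_{j<k}\|z^{j+1}-z^j\|^2\le\frac1\gamma+\frac{z_1^k}{4\gamma}\le\frac2\gamma.\tag{11}$$

**The coordinates move one after another.** Join the points $z^k$ by segments. Let $\tau_i$ be the first time at which $z_i=1/2$ on this path, so $\tau_1=N$. Put $\tau_{p+1}=0$.

For $i<p$, (10) gives $z_{i+1}\ge2z_i\ge0$ up to time $\min\{\tau_i,\tau_{i+1}\}$. Hence $\tau_{i+1}<\tau_i$, and $z_i\le1/4$ at time $\tau_{i+1}$. The path therefore has Euclidean length at least $1/4$ on each of the $p$ intervals $[\tau_{i+1},\tau_i]$.

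By Cauchy–Schwarz and (11), $(p/4)^2\le2N/\gamma$. That is,
$$N\ge\frac{\gamma p^2}{32}=\frac{p\min\{\Delta,\Psi\}}{768}.$$
Finally, $\mathcal C\le3p\min\{\Delta,\Psi\}$. If $\Delta\le\Psi$, this follows from $\mathcal C\le\Delta$. Otherwise $\mathcal C\le(1+\Psi)\ln(1+4^{p+1})\le3p\Psi$. ∎

## C Proof of Theorem 3

### C.1 The linear program

Let $Q=10^{10}A^4$ and $b=\lceil20/\theta\rceil$. Let $J$ be the largest integer for which
$$T=Q^2J^24^J$$
satisfies $3b^2T\le n$. If $c_0$ is small enough, then $J\ge1$. Increasing $J$ by one multiplies $T$ by at most $16$, so
$$T=\Omega(\theta^2n),\qquad4^J=\Omega\Big(\frac{\theta^2n}{A^8\ln^2n}\Big).\tag{12}$$

For $0\le j\le J$, define
$$g_j=\frac{2^{-j}}{\sqrt T},\qquad\ell_j=\frac{4^{-j}}{2J},\qquad w_j=4^{-j}\Big(1-\frac j{2J}\Big).$$
We will use the identities
$$Tg_j^2=4^{-j},\qquad\frac{\ell_j}{g_j}=\frac{Q2^{J-j}}2,\qquad\frac1{g_J}=\frac T{QJ},\qquad w_j=\ell_j+4w_{j+1}\ \ (j<J).$$

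A *block of level $j$* is an interval $[q,q+w_j]$. It contains three marked intervals:

- its *ramp* $[q,\,q+\ell_j]$;
- its *core* $[q+\ell_j/8,\,q+7\ell_j/8]$;
- its *entrance* $[q+\ell_j/4,\,q+3\ell_j/8]$.

The only block of level $0$ is $[0,1]$. For $j<J$, the part of a level-$j$ block after its ramp is divided into four blocks of level $j+1$, its *children*.

The set $Z\subset[0,1]$ consists of a grid of spacing $g_j$ on every ramp of level $j<J$, and a grid of spacing $g_J$ on every block of level $J$. Each grid includes the endpoints of its interval, which is possible because $\ell_j/g_j$ and $w_J/g_J=QJ/2$ are integers.

Consecutive points of $Z$ are at least $g_J$ apart. Inside a level-$j$ block, they are at most $g_j$ apart. Also, $Z\subset g_J\mathbb Z$ and $|Z|\le2QJ4^J\le T$.

With $m=2b^2T$, the linear program is
$$\min_{z,h}\ h-2bz\quad\text{subject to}\quad s_a:=h-2az+a^2\ge0\ \ (a\in Z),\qquad b-z\ge0\ \ (m\text{ copies}).$$
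It has at most $n$ constraints, coefficients of $O(\log n)$ bits and bounded level sets. At a strictly feasible point, put
$$\eta=h-z^2,\qquad G=\sum_{a\in Z}\frac1{s_a},\qquad\delta=\frac1G.$$
Note that $s_a=\eta+(z-a)^2$, and that $\eta$ can now be negative. The function $\delta$ is a harmonic sum of positive affine functions, so it is concave.

### C.2 The start and the target

For $t\ge(1+\theta)T$, the bounds $\theta b\ge20$ and $b\ge20$ give
$$2t(b-1)-\frac m{b-2}\ge2t\,\frac{(1+\theta)(b-1)(b-2)-b^2}{(1+\theta)(b-2)}\ge2t\,\frac{17b-60}{2b}\ge14t.\tag{13}$$
Moving from $(z,h)$ to $(z+1,h+2)$ decreases no $s_a$. If $z\le1$, this move therefore decreases $f_t$ by at least the left side of (13). So $z\le1$ implies $f_t-\min f_t\ge14T$. In view of (12), it suffices to prove that
$$z^k<1\qquad\text{for all }k\le4^J.\tag{14}$$

Let $d=(d_z,d_h)$ be the Newton direction of $f_t$. The relative changes of the slacks along $d$ are $u_a=(d_h-2ad_z)/s_a$ and $\hat u=-d_z/(b-z)$. The Newton equations read
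$$\sum_a\frac{1-u_a}{s_a}=t,\qquad2\sum_a\frac{a(1-u_a)}{s_a}+\frac{m(1-\hat u)}{b-z}=2bt,\tag{15}$$
and $\lambda^2=\sum_au_a^2+m\hat u^2$.

At $x^0$ with $t=T$, we have $|u_a|\le1/2$ and $|\hat u|\le1/(2\sqrt m)$. The first equation gives $T\le\frac32G$. The second gives $b(1-\hat u)\le b-z^0$. Thus
$$\delta^0\le2/T,\qquad z^0\le b/(2\sqrt m)\le g_0<\ell_0/4.\tag{16}$$

### C.3 Technical lemmas

From now on $t\ge(1+\theta)T$. The *path* is the polygonal curve through the iterates. A part of a step is itself a step with a smaller stepsize, so one-step bounds apply to every point of the path.

By (15), the derivative of $G$ along $d$ is $t-G$. Concavity of $\delta$ then gives
$$\delta(x+\alpha d)\le\delta+\alpha\delta(1-t\delta).\tag{17}$$
The right side is at most $\delta$ if $\delta\ge1/T$, and it is always at most $2A\delta$. Together with (16), this shows that
$$\delta\le2A/T=2Ag_0^2\quad\text{on the whole path}.\tag{18}$$

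**Lemma 2 (Horizontal motion).** *At an iterate with $z\in[0,1]$, we have $d_z\ge-1/(4T)$. If also $\eta\ge0$ and $\delta\ge g_J^2$, then $d_z\ge T\delta/(10A)$.*

*Proof.* Put
$$\bar a=\frac{\sum_aas_a^{-2}}{\sum_as_a^{-2}}\in[0,1],\qquad H=4\sum_a\frac{(a-\bar a)^2}{s_a^2}+\frac m{(b-z)^2}.$$
Subtracting $2\bar a$ times the first equation of (15) from the second eliminates $d_h$:
$$Hd_z=2t(b-\bar a)-\frac m{b-z}-2\sum_a\frac{a-\bar a}{s_a}.\tag{19}$$

To bound the last sum, list $Z$ as $a_1,a_2,\dots$ so that $r_i=|z-a_i|$ is nondecreasing. The slacks $s_i=\eta+r_i^2$ are then nondecreasing too. The first $i$ points lie in two intervals of length $r_i-r_1$, so $r_i-r_1\ge(i-2)g_J/2$. Since $s_1>0$, we also have $s_i\ge r_i^2-r_1^2\ge r_i(r_i-r_1)$. Therefore
$$P:=\sum_{i\ge3}\frac{r_i}{s_i}\le\frac{2(1+\ln|Z|)}{g_J}\le\frac{2T(4+\ln Q)}Q\le\frac T4.$$
Moreover,
$$|\bar a-z|\le\frac{\sum_ir_is_i^{-2}}{\sum_is_i^{-2}}\le\frac{\sum_{i\ge3}r_is_i^{-2}}{\sum_{i\ge3}s_i^{-2}}\le\frac{\sum_{i\ge3}r_is_i^{-1}}{\sum_{i\ge3}s_i^{-1}}.$$
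The second inequality removes the two smallest values from a weighted mean. The third is Chebyshev's sum inequality with weights $1/s_i$.

It follows that $\sum_{i\ge3}|a_i-\bar a|/s_i\le2P$. By Cauchy–Schwarz, $2\sum_{i\le2}|a_i-\bar a|/s_i\le\sqrt{2H}$. Now (13) and (19) give
$$d_z\ge\frac{2t-\sqrt{2H}}H.$$
The minimum of the right side over $H>0$ is $-1/(4t)$, which proves the first claim.

For the second claim, $\eta\ge0$ gives $(a-z)^2\le s_a$. Replacing $\bar a$ by $z$ can only increase the sum in $H$. With (18), this yields $H\le4G+3T\le10AG$. Since $G\le g_J^{-2}$, we get $2H\le20AT^2/(QJ)^2\le t^2$. Hence $d_z\ge t/H\ge T\delta/(10A)$. ∎

**Lemma 3 (Leaving the boundary is slow).** *Consider a step, or an initial part of one, from an iterate whose $z$ lies in a level-$j$ block. Then*
$$\delta^+\le\max\{\delta,2Ag_j^2\}+\frac{10A}T\max\{z^+-z,0\}.$$
*If $\delta\ge g_j^2$, then also $d_z\ge T\delta/(10A)$.*

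*Proof.* If $\delta<g_j^2$, then (17) gives $\delta^+\le2Ag_j^2$. Otherwise $g_j^2\le\delta\le\min_as_a\le\eta+g_j^2/4$, so $\eta>0$ and Lemma 2 applies. By (17), $\delta^+\le\delta+\alpha\delta\le\delta+10A\alpha d_z/T$. ∎

**Lemma 4 (Steps in a core are short).** *Suppose that $z$ lies in the core of a level-$j$ block and $\delta\le60Ag_j^2$. Then $\eta\le(600Ag_j)^2$. If all points of a segment satisfy these two conditions for the same core, then $z$ changes along the segment by at most $1201Ag_j$, which is less than $\ell_j/8$.*

*Proof.* Write $g=g_j$ and suppose that $\eta>(600Ag)^2$. By comparison with an integral, the points of the ramp contribute at most
$$\frac1\eta+\frac\pi{g\sqrt\eta}<\frac1{120Ag^2}$$
to $G$. The other points of $Z$ are $g_J$-separated and lie at distance at least $\ell_j/8\ge g_J$ from $z$. They contribute at most
$$2\sum_{i\ge0}\frac1{(\ell_j/8+ig_J)^2}\le\frac{32}{\ell_jg_J}=\frac{64}{Qg^2}<\frac1{120Ag^2}.$$
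Thus $\delta>60Ag^2$, a contradiction.

Feasibility gives $\eta>-g^2/4$ in the core. If $z$ changes by $\zeta$ along a segment, then $\eta$ at the midpoint exceeds the mean of its endpoint values by $\zeta^2/4$. So $\zeta^2/4\le(600Ag)^2+g^2/4$, which gives $|\zeta|\le1201Ag$. Finally, $\ell_j/8\ge Qg/16>1201Ag$. ∎

### C.4 The recursion

**Lemma 5.** *Suppose that $z^k$ lies in the entrance of a level-$j$ block $I$ and that $\delta^k\le48Ag_j^2$. Then $z^i$ lies in the interior of $I$ for $k\le i<k+4^{J-j}$.*

*Proof.* We use downward induction on $j$. The case $j=J$ is immediate. For $j<J$, write $I=[q,q+w_j]$, $g=g_j$, $\ell=\ell_j$ and $N=4^{J-j}$. Suppose, for a contradiction, that the first index $k'>k$ with $z^{k'}\notin\operatorname{int}I$ satisfies $k'<k+N$.

**Step 1: the path stays near the boundary.** By Lemma 2, the total leftward motion between indices $k$ and $k'$ is at most $NA/(4T)\le\ell/8$. So this part of the path stays in $z\ge q+\ell/8$ and leaves $I$ on the right.

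Let $\Gamma$ be the path from $x^k$ until it first reaches $z=q+w_j$. Its total rightward motion is at most $(w_j-\ell/4)+\ell/8\le Tg^2$. By Lemma 3, every point of $\Gamma$ after an iterate $x^i\in\Gamma$ satisfies
$$\delta\le\max\{\delta^i,2Ag^2\}+10Ag^2.\tag{20}$$
In particular, $\delta\le58Ag^2$ on $\Gamma$.

**Step 2: the ramp pushes the path closer.** Let $k''$ be the first index after $k$ with $z^{k''}\ge q+3\ell/4$. By Lemma 4, the step ending at $k''$ cannot jump over $[q+3\ell/4,\,q+7\ell/8]$. Hence $z^k,\dots,z^{k''}$ all lie in the core. We claim that $\delta^i<g^2$ for some $i\in[k,k'']$.

Suppose not. Then $G\le g^{-2}$ at all these iterates, and Lemma 3 gives $d_z\ge Tg^2/(10A)$. Consider one of the steps between them, and let $\zeta=\alpha d_z\ge0$. The identity
$$\frac1{s^+}=\frac1s-\frac{s^+-s}{s^2}+\frac{(s^+-s)^2}{s^2s^+}$$
and (15) give
$$G^+=G-\alpha(G-t)+\sum_a\frac{(s_a^+-s_a)^2}{s_a^2s_a^+}.\tag{21}$$

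Take two consecutive grid points that enclose $z$. The changes of their slacks differ by $2g\zeta$, so one of them has $|s_a^+-s_a|\ge g\zeta$. By Lemma 4, that point satisfies
$$s_a\le\eta+g^2\le4\cdot10^5A^2g^2,\qquad s_a^+\le\eta^++(g+\zeta)^2\le2\cdot10^6A^2g^2.$$
Put $K=3.2\cdot10^{17}A^6$. Since $\alpha\le10A\zeta/(Tg^2)$, (21) yields
$$g^2(G^+-G)\ge\frac{\zeta^2}{Kg^2}-\frac{10A\zeta}{Tg^2}.$$

There are fewer than $N$ steps between $k$ and $k''$, and $3\ell/8\le\sum\zeta\le\ell\le Tg^2/2$. We sum over these steps, using Cauchy–Schwarz and $(\ell/g)^2=Q^2N/4$:
$$1\ge g^2G^{k''}\ge\frac{(3\ell/8)^2}{KNg^2}-5A=\frac{9Q^2}{256K}-5A\ge10A^2-5A>1.$$
This contradiction proves the claim.

**Step 3: the path is caught by all four children.** Fix $i_0\in[k,k'']$ with $\delta^{i_0}<g^2$. The point $z^{i_0}$ lies to the left of all children of $I$. By (20), the rest of $\Gamma$ satisfies
$$\delta\le12Ag^2=48Ag_{j+1}^2.$$
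Number the children from left to right. For $r=1,\dots,4$, let $k_r$ be the first index after $i_0$ at which $z$ reaches or passes the left end of the entrance of child $r$. By Lemma 4, the step ending at $k_r$ cannot jump over that entrance. So $x^{k_r}$ satisfies the hypothesis of the lemma at level $j+1$.

By induction, the $N/4$ iterates starting at $k_r$ lie in the interior of child $r$. Therefore $k_{r+1}\ge k_r+N/4$ for $r\le3$, and $k'\ge k_4+N/4$. This gives $k'\ge k+N$, a contradiction. ∎

### C.5 Completing the proof

Let $k$ be the first index with $z^k\ge\ell_0/4$. If there is none, (14) holds. Otherwise $k\ge1$ by (16). By (18) and Lemma 4, $z^k$ lies in the entrance of $[0,1]$. Lemma 5 with $j=0$ gives $z^i<1$ for all $i<k+4^J$. This proves (14), and with it Theorem 3. ∎
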